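\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\pb}{\mathbf p}
\newcommand{\fs}{f_{\mathrm{slow}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{A Constant-Length Chain-of-Thought Replaces Exponentially Many Attention Heads in K-Nearest Neighbor Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chain-of-Thought (CoT) gives a transformer more serial computation, while additional attention heads give it more parallel computation. We compare the two resources for in-context $K$-nearest-neighbor ($K$-NN) prediction with one softmax attention layer. \citet{WuCao} showed that a single head fails at this task in one step and succeeds in $K$ steps. We prove that, on contexts of length $N\ge 2K$, the number of heads needed to solve it in one step is $2^{\Theta(K)}$. The lower bound allows arbitrary real weights, any embedding dimension, any positional encoding, and polynomial input features of any fixed degree. If the model must output the sum of the $K$ nearest labels, then for fixed $K$ the number of heads needed is $(1+o(1))\binom{N}{K-1}$. We then show that a very short CoT removes the exponential cost of classification. Two steps suffice with $2K+1$ heads, and four steps suffice with a single head once $N\ge 3K^4\log_2N$. Thus CoT gives an exponential advantage on $K$-NN, and this advantage does not require visiting the neighbors one at a time.
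\end{abstract}

\section{Introduction}

Transformers often solve a problem more reliably when they generate intermediate tokens before answering \citep{Wei}. To explain this effect, one needs to know when the additional serial steps are necessary. If a moderately wider model could answer directly, then CoT would be only one of several ways to add computation.

\citet{WuCao} proposed in-context $K$-NN prediction as a test case. One softmax head retrieves the nearest neighbor directly \citep{Li}. Wu and Cao proved that one head cannot compute the $K$-NN label directly for odd $K>1$. They also proved that it can do so in $K$ CoT steps, by selecting and masking one neighbor per step, and that gradient descent learns this procedure. In their experiments, direct models still failed when given four heads. Their results leave the size of the advantage open in both directions. How many heads does direct inference need? How many steps does CoT need?

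A natural guess for both answers is $K$, one head or one step per neighbor. We show that both guesses are far from the truth. Direct inference needs exponentially many heads, and CoT needs only a constant number of steps.

\begin{center}
\begin{tabular}{clll}
\toprule
Steps & Heads & Context length & Reference\\
\midrule
$1$ & at least $2$ & $N\ge K+2$ & \citet{WuCao}\\
$K$ & $1$ suffices & $N\ge K$ & \citet{WuCao}\\
\midrule
$1$ & $2^{\Theta(K)}$ necessary and sufficient & $N\ge 2K$ & Corollary~\ref{cor:main}\\
$2$ & $2K+1$ suffice & $N\ge 2K$ & Theorem~\ref{thm:upper}\\
$4$ & $1$ suffices & $N\ge 3K^4\log_2N$ & Theorem~\ref{thm:upper}\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Contributions.} Our results are the following.
\begin{itemize}
\item We prove an exponential lower bound on the number of heads for direct $K$-NN classification, with no restriction on the size or precision of the weights (Theorem~\ref{thm:lower}). It is tight up to the constant in the exponent. For $N=2K$ it is exponential in the context length.
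\item We determine asymptotically the number of heads needed to output the $K$-NN vote, including the leading constant (Theorem~\ref{thm:vote}). This vote is part of the target on which the direct baselines of \citet{WuCao} are trained.
\item We give CoT constructions with two and four steps (Theorem~\ref{thm:upper}). They evaluate a polynomial whose sign is the $K$-NN label.
\item We prove a structural statement about softmax attention (Proposition~\ref{prop:structure}). When the scores of $H$ heads grow without bound, the leading term of their sum involves only $O(\log H)$ tokens, however the heads cancel one another.
\end{itemize}

\noindent\textbf{Notation.} We write $[N]=\{1,\dots,N\}$, and $e_i$ denotes a standard basis vector. For a vector $n$ of nonnegative integers, $|n|=\sum_in_i$, $n!=\prod_in_i!$ and $\rho^n=\prod_i\rho_i^{n_i}$. The set of nonzero coordinates of $n$ is $\supp n$. The $k$-th elementary symmetric polynomial is $\mathsf e_k$, and the $k$-th power sum is $\mathsf p_k$.

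\section{Related Work}

\noindent\textbf{Expressive power of CoT.} Long chains let transformers simulate general computation, and the resulting separations from direct inference rest on conjectures in circuit complexity \citep{Feng,Merrill}. For one-layer decoders with hard attention, \citet{Barcelo} showed that locating the $k$-th one in a binary string takes exactly $k$ steps. \citet{Zhu} showed that continuous thoughts can shorten graph search by holding many candidates at once. We use continuous thoughts, as \citet{WuCao} do.

\noindent\textbf{Lower bounds for one attention layer.} Communication arguments bound the product of head count, dimension and precision \citep{Sanford}, and cannot give more than the bit length of the input. Degree arguments allow unlimited precision and give linear head bounds for parity \citep{Hsu,HsuXu}. \citet{Viswanathan} showed that the head count can exceed the threshold degree. \citet{Rajaraman} proved by counting that almost all Boolean functions need exponentially many heads, which does not identify an explicit hard function. \citet{Amsel} obtained exponential bounds for nearest-neighbor retrieval with low-rank heads, a task that one full-rank head solves. \citet{Yu} showed that one narrow head needs a large feed-forward block to retrieve the token with the $k$-th largest score. We know of no published superpolynomial bound for an explicit task with full-rank heads and unrestricted weights.

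\noindent\textbf{Algebraic complexity.} Several of our tools come from this area. The one-step construction uses the power-sum decomposition of \citet{Pratt}. The CoT constructions use color-coding \citep{AYZ} and the computation of symmetric polynomials from power sums and by interpolation \citep{SW}. The lower bound uses the partial derivative method \citep{NW} in its leading-monomial form \citep{FS,FGS}. It also uses the parity argument of \citet{MP}, a random restriction in the spirit of \citet{KP}, and Rolle-type zero counting \citep{Khovanskii}. The main new step is a descent argument that controls cancellation between heads with different temperatures (Lemma~\ref{lem:sparse}).

\section{Preliminaries}

We follow the setting of \citet{WuCao} and allow several heads.

\subsection{$K$-Nearest Neighbor Problem}

An instance consists of points $x_1,\dots,x_N,x_q\in\mathbb S^{d-1}$ and labels $y_1,\dots,y_N\in\{\pm1\}$. Throughout, $d\ge2$, $K$ is odd, and
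\[
M:=\min\{K,N-K\}\ge3 .
\]
Let $\pi$ list the context points by increasing distance to the query $x_q$. The \emph{vote} is $\sum_{k\le K}y_{\pi(k)}$, and the $K$-NN label $Y$ is its sign. The class $\cX_\gamma$ contains the instances whose $N$ distances differ pairwise by at least $\gamma$ and are at most $2-\gamma$. Probabilities refer to independent uniform points and independent uniform labels. In particular, $\mathbb P(\cX_\gamma)\to1$ as $\gamma\to0$.

\subsection{Transformer Architecture}

The input matrix $Z$ has columns $(x_i,y_i,\pb_i)$ for $i\in[N]$, followed by the query token $(x_q,0,\pb_{N+1})$. The positional vectors $\pb_i$ may have any dimension. They may also be random, independently of the instance. A transformer with $H$ heads is the map
\[
\mathrm{TF}(Z)=Z+\sum_{h=1}^HV_hZ\,\mathrm{softmax}(Z^\top W_hZ),
\]
where the softmax acts on columns and $V_h,W_h$ are arbitrary real matrices. One \emph{step} appends the last column of $\mathrm{TF}(Z)$ to $Z$. All steps use the same weights. The prediction $f_T$ is the label coordinate of the column appended at step $T$, so direct inference is the case $T=1$.

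\begin{definition}
$K$-NN is \emph{$(H,T)$-solvable} if, for every $\gamma>0$, some transformer with $H$ heads satisfies $\sign f_T=Y$ on all of $\cX_\gamma$.
\end{definition}

The weights may depend on $\gamma$, as they must even for $1$-NN. Our lower bounds cover a larger class of models. A transformer has \emph{features of degree $\Delta$} if each point $x$ in $Z$ is replaced by $\phi(x)$, where $\phi$ is a polynomial map of degree at most $\Delta$ with any number of outputs. The model above has $\Delta=1$.

\section{Limitations of Direct Inference}

Our main theorem shows that a direct model cannot drive its error to zero unless it has exponentially many heads.

\begin{theorem}\label{thm:lower}
For every $\Delta\ge1$ there is $\varepsilon=\varepsilon(d,N,K,\Delta)>0$ such that every transformer with features of degree $\Delta$ and
\[
H\le 2^{M/40-3}
\]
heads satisfies $\mathbb P(\sign f_1\ne Y)\ge\varepsilon$. In particular, $K$-NN is not $(H,1)$-solvable for such $H$.
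\end{theorem}

The proof is in Appendix~\ref{app:lower}. The theorem constrains only the sign of the output. If the model must reproduce the vote itself, we obtain a sharper answer.

\begin{theorem}\label{thm:vote}
Fix $\Delta\ge1$ and let $N\ge2K+1$. Let $H^*$ be the least $H$ for which the infimum of $\mathbb E(f_1-\sum_{k\le K}y_{\pi(k)})^2$, over transformers with $H$ heads and features of degree $\Delta$, is zero. Then
\[
\min\left\{\binom{N-K-2}{K-1},\ \binom{N-2}{K}\Big/\binom{2K-1}{K}\right\}\le H^*\le\sum_{j<K}\binom Nj .
\]
Hence $H^*=(1+o(1))\binom N{K-1}$ for fixed $K$ and $N\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:vote}. For example, \citet{WuCao} train a direct model with four heads at $N=40$ and $K=3$. In that case $595\le H^*\le821$, whereas their construction reaches the vote with one head and three steps.

The constant $\varepsilon$ in Theorem~\ref{thm:lower} comes from a compactness argument. When the values are bounded, a much simpler argument gives an exponential bound at an explicit margin. Call a head \emph{general} if the score and value of each token are arbitrary functions of that token and of the query.

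\begin{proposition}\label{prop:general}
Let $f_1$ be a sum of $H$ general heads with scalar values.
\begin{enumerate}
\item If all values lie in $[-B,B]$ and $Yf_1\ge1$ on $\cX_\gamma$ for $\gamma=2/(N+K+1)$, then $HB\ge2^{\lfloor(M-3)/4\rfloor-1}$.
\item If the values are unrestricted, then for every $\gamma>0$ some choice of $2K^2$ general heads has $\sign f_1=Y$ on $\cX_\gamma$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:general}. So the cost is exponential if either the feature degree or the values are bounded, and polynomial if neither is. The second part also shows that no argument which treats the scores as arbitrary functions can prove Theorem~\ref{thm:lower}.

\section{Construction of Transformers}

We now show that Theorem~\ref{thm:lower} has the right order and that a few CoT steps avoid it.

\begin{theorem}\label{thm:upper}
With fixed orthonormal positional vectors of dimension $O(N+d)$, $K$-NN is
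\begin{enumerate}
\item $(H,1)$-solvable with $H=2K\binom{3K-2}{K}\le 2K(27/4)^K$;
\item $(2K+1,2)$-solvable if $N\ge2K$;
\item $(1,4)$-solvable if $N\ge3K^4\log_2N$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Together with Theorem~\ref{thm:lower}, it gives the separation.

\begin{corollary}\label{cor:main}
For $N\ge2K$, the least $H$ such that $K$-NN is $(H,1)$-solvable is $2^{\Theta(K)}$ as $K\to\infty$, uniformly in $N$ and $d$. With one intermediate token, $2K+1$ heads suffice.
\end{corollary}

\noindent\textbf{Key intuition.} All three constructions rest on the following way of writing $Y$ without sorting.

\begin{lemma}\label{lem:poly}
Let $\Psi(\zeta)=\sum_{|S|=K}\kappa_S\prod_{i\in S}\zeta_i$ with all $\kappa_S>0$, and put $\zeta_i^\pm=\exp(L\ip{x_i}{x_q}\pm y_i)$. For every $\gamma>0$ and all large $L$, the quantity $Y\,(\Psi(\zeta^+)-\Psi(\zeta^-))$ has a positive lower bound on $\cX_\gamma$.
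\end{lemma}

\begin{proof}
We have
\[
\Psi(\zeta^+)-\Psi(\zeta^-)=2\sum_{|S|=K}\kappa_S\exp\Big(L\sum_{i\in S}\ip{x_i}{x_q}\Big)\sinh\Big(\sum_{i\in S}y_i\Big).
\]
The set of the $K$ nearest points maximizes $\sum_{i\in S}\ip{x_i}{x_q}$, with a gap of at least $\gamma^2/2$. Its label sum is a nonzero integer. Its term therefore dominates uniformly for large $L$.
\end{proof}

A head that puts almost all of its attention on the query token computes an unnormalized sum of exponentials. The first step can therefore record power sums of $\zeta^\pm$. In the second step, the context tokens serve as hidden units that turn these power sums into $\mathsf e_K(\zeta^\pm)$. With a single head, we first hash the points into $K^2$ buckets, so that the context has enough tokens to compute the power sums as well.

\section{Proof Sketch}

We outline the proof of Theorem~\ref{thm:lower}. The first observation is that $K$-NN contains parity. A \emph{quadruple} is a set of four context tokens with labels $+1,+1,-1,-1$.

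\begin{lemma}\label{lem:parity}
Let $4r\le M-3$ and $z\in\{0,1\}^r$. Take $r$ \emph{mobile} quadruples, numbered $1,\dots,r$, and $r+1$ \emph{anchor} quadruples, numbered $0,\dots,r$. Suppose that the tokens appear in the following order of increasing distance: $K-1-4r$ tokens with label sum zero, the mobile quadruples with $z_j=1$, the anchors in order, the mobile quadruples with $z_j=0$, and all other tokens. Then $Y$ is the label of the nearest token of anchor $r-|z|$.
\end{lemma}

\begin{proof}
Exactly $K-1$ tokens precede anchor $r-|z|$, and their labels sum to zero.
\end{proof}

Suppose that a sequence of models with $H$ heads has error tending to zero. Call a head \emph{fast} if its scores vary more and more steeply with the input points, and \emph{slow} otherwise. At a typical input, a fast head attends mostly to one token, its leader. Its output is a power series in the relative weights of the other tokens. Those weights are tiny, but we cannot discard them, since large values can amplify them after the larger terms cancel. The one-step construction works in exactly this way.

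We show that the largest term that survives cancellation involves only $O(\log H)$ tokens. For heads with a common temperature, this follows from a rank bound. Heads with different temperatures can also cancel each other, because $(e^{s})^2=e^{2s}$. However, a large term with many tokens forces another large term in which some token has exponent one. Only heads with a smaller score scale can cancel that term. Choosing the smallest relevant scale gives a contradiction.

A random assignment of roles to tokens then makes each leader depend on only $O(\log H)$ bits of $z$. When $r$ is a large enough multiple of $\log H$, the fast heads have negligible correlation with parity. The slow heads must therefore carry the sign. After normalization they have a nonzero analytic limit, and we show that no analytic function has the sign pattern that the anchors require.

\section{Conclusions and Limitations}

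For one softmax attention layer, direct $K$-NN classification takes $2^{\Theta(K)}$ heads. One intermediate token reduces this to $O(K)$, and on long contexts three intermediate tokens reduce it to one.

The lower bounds concern an attention layer with a linear readout. They do not cover feed-forward blocks or several layers. Theorems~\ref{thm:lower} and~\ref{thm:vote} rule out vanishing error but do not quantify the error that remains, and we have not optimized the constant $1/40$. Our constructions use large weights, exact arithmetic and fixed positional vectors, and they return only the label. The $K$-step construction of \citet{WuCao} also returns the neighbors and is learned by gradient descent. We do not know whether training finds a chain of constant length.

\appendix

\section{Asymptotic Structure of Multi-Head Attention}\label{app:structure}

This appendix describes an arbitrary sequence of direct models with a fixed number of heads. Sequences are indexed by $\nu$, which we usually omit, and all limits are as $\nu\to\infty$.

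\subsection{Exponential sums}

An \emph{exponential sum} on a compact interval $I$ is a function $E=\sum_{j\le J}c_je^{\psi_j}$, where $c_j,\psi_j$ are real rational functions and no $\psi_j$ has a pole in $I$. Its \emph{complexity} is the maximum of $J$ and the degrees of these functions. Constants $C$ depend only on $I$ and the complexity.

We use the following consequence of the area formula. If a differentiable function $\varphi$ takes each value at most $C$ times on a measurable set $X$, then
\begin{equation}\label{eq:area}
|\varphi|\le a\ \text{ and }\ |\varphi'|\ge b\ \text{ on }X\quad\Longrightarrow\quad\mathrm{meas}(X)\le2aC/b .
\end{equation}

\begin{lemma}\label{lem:exp}
Let $E\not\equiv0$ be an exponential sum. Then $E$ has at most $C$ zeros in $I$. Suppose also that $|\psi_j'-\psi_k'|\le\delta$ on $I$ for all $j,k$, where $\delta\ge1$. Then for every $\epsilon>0$ we have $|E'/E-\psi_1'|\le C_\epsilon\delta$ outside a set of measure $\epsilon$.
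\end{lemma}

\begin{proof}
We use induction on $J$, and may assume $c_1\not\equiv0$. Put $G=E/(c_1e^{\psi_1})$. Then $G'$ is an exponential sum with $J-1$ terms and bounded complexity, and
\[
E'/E-\psi_1'=c_1'/c_1+G'/G .
\]
Factoring $c_1$ shows that $|c_1'/c_1|\le C/\epsilon$ outside a set of measure $\epsilon/3$. This proves both claims when $G'\equiv0$, which includes the case $J=1$.

Otherwise, Rolle's theorem between consecutive poles of $G$ bounds the number of zeros. By induction, $|G''/G'|\le C_1\delta$ outside a set of measure $\epsilon/3$, where $C_1$ depends on $\epsilon$. Let $\varphi=G/G'$, so that $\varphi'=1-\varphi\,G''/G'$. For $a\le1/(2C_1)$, let $X$ be the set where $|G''/G'|\le C_1\delta$ and $|\varphi|\le a/\delta$. Then $\varphi'\ge1/2$ on $X$. If $X$ is nonempty, $\varphi$ is not constant, and it takes each value $u$ at most $C$ times because $G-uG'$ is a nonzero exponential sum with $J$ terms. By \eqref{eq:area}, $X$ has measure at most $4aC$. For small $a$ we get $|G'/G|\le\delta/a$ outside a set of measure $2\epsilon/3$.
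\end{proof}

\begin{lemma}\label{lem:analytic}
Let $G_\nu\not\equiv0$ be a sum of boundedly many products $\prod_ic_i(t_i)e^{\psi_i(t_i)}$. Assume that all $c_i,\psi_i$ are real rational functions of bounded degree, and that the $\psi_i$ are uniformly bounded on a fixed complex neighborhood of $I$. Partition the variables into blocks and prescribe an open subinterval of $I$ for each block.

Then there are numbers $a_\nu>0$ and a point $t^*$ such that, along a subsequence, $G_\nu/a_\nu$ converges uniformly near $t^*$ to an analytic function that is not identically zero. Within each block, the coordinates of $t^*$ are equal and lie in the prescribed interval.
\end{lemma}

\begin{proof}
First let $\mathcal E_\nu$ be the real span of $J$ univariate functions $c_je^{\psi_j}$ of this kind. We claim that, on some arbitrarily small complex disc centered in any given subinterval, and along a subsequence, $\mathcal E_\nu$ has a basis converging uniformly to linearly independent holomorphic functions.

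This is trivial if $\mathcal E_\nu=\{0\}$, so assume $c_1\not\equiv0$. Scale the numerator and denominator of $c_1$ to have unit coefficient vectors. Along a subsequence they converge to nonzero polynomials, and $\psi_1$ converges by Montel's theorem. So $E_1=c_1e^{\psi_1}$ converges on a small disc to a holomorphic function without zeros. The space $\{(E/E_1)':E\in\mathcal E_\nu\}$ is spanned by $J-1$ functions of the same kind. By induction it has a suitable basis $(\varphi_k)$ on a smaller disc, with real center $t_0$. The functions $E_1$ and $E_1\int_{t_0}^t\varphi_k$ form a basis of $\mathcal E_\nu$ with independent limits. This proves the claim.

Apply the claim to each variable in turn, using nested discs within each block. Expand $G_\nu$ in the product basis and let $a_\nu$ be the norm of its coefficient vector. The normalized vectors converge along a subsequence to a unit vector. The limits of the product basis are independent, so the limit of $G_\nu/a_\nu$ is nonzero.
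\end{proof}

\subsection{Fast heads and their expansions}\label{app:setup}

Fix $x_q$, the labels, and a sequence of transformers with $H$ heads, features of degree $\Delta$ and deterministic positional vectors. Write $f$ for $f_1$, and put
\[
\ell=\lfloor\log_2H\rfloor+2,\qquad\text{so that }\ell\ge2\text{ and }2^\ell>2H .
\]
Let $\cW$ be the finite-dimensional space of functions on the sphere that vanish at $x_q$ and are given by polynomials of degree at most $\Delta$. Fix a norm on it. Head $h$ gives context token $i$ a score
\[
s_{hi}=w_h(x_i)+b_{hi},\qquad w_h\in\cW,\quad b_{hi}\in\RR,
\]
and a scalar value $v_{hi}$ that is a polynomial of degree at most $\Delta$ in $x_i$. The query token has a constant score and value. The function $f$ is the sum over heads of the softmax averages of the values.

Pass to a subsequence on which each $\|w_h\|$ is either bounded or tends to infinity. We call $h$ \emph{slow} or \emph{fast} accordingly. Along a further subsequence, the fast heads split into \emph{groups} $\cG$ with scales $A_\cG\to\infty$ such that
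\[
w_h/A_\cG\to\hat w_h\ne0\qquad(h\in\cG),
\]
and the ratio of the scales of any two groups tends to $0$ or $\infty$.

We use the coordinates
\[
x(t,\xi)=\frac{(1-t^2)x_q+2t\xi}{1+t^2},\qquad t>0,\quad \xi\perp x_q,\quad\|\xi\|=1 .
\]
The distance to $x_q$ is an increasing function of $t$ alone. Call $\xi$ \emph{generic} if every nonzero function in the integer span of the $\hat w_h$ is nonconstant along $t\mapsto x(t,\xi)$. Such a function vanishes at $t=0$ and is nonzero almost everywhere on the sphere. Hence almost every $\xi$ is generic.

Choose a set $F\subseteq[N]$ of \emph{free} tokens, generic directions $\xi_i$ for $i\in F$, and a compact interval $I\subset(0,\infty)$. Put $x_i=x(t_i,\xi_i)$ with $t\in I^F$, and fix the positions of all other tokens. In each head, the fixed tokens and the query token act together as one token with a constant score and value. We give this token the index $0$, and write $s_{h0}=b_{h0}$ and $\bar F=F\cup\{0\}$.

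Let $\fs$ be the sum of the slow heads. Shift the scores of each slow head so that $\max_{i\in\bar F}b_{hi}=0$. The product $Q_0$ of their softmax denominators is then bounded above and below by positive constants.

For a fast head $h$ and an index $\iota\in\bar F$, put $\rho_{hi}=e^{s_{hi}-s_{h\iota}}$ and $u_{hi}=v_{hi}-v_{h\iota}$ for $i\in\bar F\setminus\{\iota\}$. The output of the head is
\begin{equation}\label{eq:series}
v_{h\iota}+\frac{\sum_iu_{hi}\rho_{hi}}{1+\sum_i\rho_{hi}}
=v_{h\iota}+\sum_{n\ne0}\theta_n\ip{n}{u_h}\rho_h^n,
\qquad\theta_n=(-1)^{|n|-1}\frac{(|n|-1)!}{n!}.
\end{equation}
The left side is valid for every $\iota$. The series is valid, and converges absolutely, when $\sum_i\rho_{hi}<1$. In that case $\iota$ receives more than half of the attention, and we call it the \emph{leader} $\iota(h)$. We then let $g_h$ be the right side of \eqref{eq:series} with the sum restricted to $|\supp n|<2\ell$.

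\begin{proposition}\label{prop:structure}
There is a subsequence along which the following holds for almost every $t\in I^F$. Every fast head has a leader for large $\nu$, and
\[
f-\fs-\sum_{h\ \mathrm{fast}}g_h=o(|f|).
\]
If $f$ is bounded at $t$, then also $f-\fs-\sum_{h\ \mathrm{fast}}v_{h\iota(h)}\to0$.
\end{proposition}

\subsection{The dominant term involves few tokens}

Fix a group $\cG$ and any indices $\iota(h)\in\bar F$ for $h\in\cG$. Write
\[
R=\sum_{h\in\cG}\frac{\sum_iu_{hi}\rho_{hi}}{1+\sum_i\rho_{hi}}=\frac PQ,
\qquad Q=\prod_{h\in\cG}\Big(1+\sum_i\rho_{hi}\Big).
\]
Assign to $\rho_{hi}$ the \emph{frequency} $(e_i-e_{\iota(h)})\hat w_h\in\cW^{\bar F}$, and add frequencies when multiplying. Thus $\rho_h^n$ has frequency $(n-|n|e_{\iota(h)})\hat w_h$. Frequencies do not depend on $\nu$, and their coordinates sum to zero. Let $P_\omega$ be the sum of the terms of frequency $\omega$ in $P$, viewed as a polynomial in the $\rho_{hi}$. When the series \eqref{eq:series} converge, define $R_\omega$ from them in the same way.

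\begin{lemma}\label{lem:sparse}
Fix a point $t$. Suppose that all $\rho_{hi}\to0$, that $P_{\omega^*}\ne0$, and that $P_\omega=o(P_{\omega^*})$ for every $\omega\ne\omega^*$. Then
\begin{equation}\label{eq:dominant}
|R_{\omega^*}-P_{\omega^*}|+\sum_{\omega\ne\omega^*}|R_\omega|=o(|P_{\omega^*}|),
\end{equation}
and $1\le|\supp\omega^*|\le2\ell$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the series has the same dominant term.} Multiply each $\rho_{hi}$ by a formal symbol $X^\omega$, where $\omega$ is its frequency. We work in the Banach algebra of absolutely summable series $\sum_\omega a_\omega X^\omega$, where $X^\omega X^{\omega'}=X^{\omega+\omega'}$. The identity $R=PQ^{-1}$ holds there, and $\|Q^{-1}-1\|_1\to0$. This gives \eqref{eq:dominant}. No term of $R$ has frequency zero, so $\omega^*\ne0$.

\textbf{Step 2: choice of a class.} A \emph{class} consists of all heads in $\cG$ with a given pair $(\hat w_h,\iota(h))=(\hat w,\iota)$. For each class put
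\[
D(n)=\sum_{h\text{ in the class}}\ip{n}{u_h}\rho_h^n .
\]
Each $R_\omega$ is a finite sum of terms $\theta_nD(n)$, with at most one term from each class. By a diagonal argument, we may assume that every ratio $|D(n)/P_{\omega^*}|$ converges in $[0,\infty]$. Call $n$ \emph{large} for the class if the limit is positive.

Suppose that $|\supp\omega^*|>2\ell$. By \eqref{eq:dominant}, some class has a large $n$ of frequency $\omega^*$, and then $|\supp n|\ge2\ell$. Fix a set $J\subset\supp n$ of size $\ell$. Among all classes that have a large vector whose support contains $J$, choose a class $(\hat w,\iota)$ with the smallest $\|\hat w\|$.

\textbf{Step 3: a large vector with small support and an entry equal to one.} For this class define $a(k)=D(k+\mathbf 1_J)$ on nonnegative integer vectors $k$. Since
\[
a(k+k')=\sum_h\rho_h^{k+\mathbf 1_J}\rho_h^{k'}\big(\ip{k+\mathbf 1_J}{u_h}+\ip{k'}{u_h}\big),
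\]
the infinite matrix $(a(k+k'))_{k,k'}$ has rank at most $2H$.

In coordinate $i$, the function $a$ satisfies the linear recurrence with characteristic polynomial $\prod_h(\lambda-\rho_{hi})^2$. Its roots tend to zero. So there are $\epsilon_\nu\to0$ such that
\[
k_i\ge2H\quad\Longrightarrow\quad|a(k)|\le\epsilon_\nu\max_{1\le j\le2H}|a(k-je_i)| .
\]
For large $\nu$, induction on $|k|$ shows that $|a|$ attains its maximum in the box where all $k_i<2H$. It also gives $|a|\le\epsilon_\nu\max|a|$ outside that box. Along a subsequence, $a/\max|a|$ therefore converges to a nonzero function $a_\infty$ with finite support. The matrix $(a_\infty(k+k'))$ still has rank at most $2H$.

Let $k^*$ be the lexicographically largest point at which $a_\infty$ is nonzero. Index a square matrix by the vectors $0\le k,k'\le k^*$, with inequalities taken coordinatewise, and give it entries $a_\infty(k+(k^*-k'))$. In lexicographic order it is triangular with nonzero diagonal. Hence
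\[
2^{|\supp k^*|}\le\prod_i(k_i^*+1)\le2H<2^\ell .
\]
Put $n'=k^*+\mathbf 1_J$. This vector is large, because $|D(n')|$ is comparable to $\max|a|$. Since $|\supp k^*|<\ell=|J|$, some entry of $n'$ equals one and $|\supp n'|<2\ell$.

\textbf{Step 4: descent.} The frequency $\omega'$ of $n'$ has at most $2\ell$ nonzero coordinates, so $\omega'\ne\omega^*$ and $R_{\omega'}=o(P_{\omega^*})$. A different class $(\hat w'',\iota'')$ must therefore have a large vector $n''$ with
\[
(n'-|n'|e_\iota)\,\hat w=(n''-|n''|e_{\iota''})\,\hat w''.
\]
At a coordinate where $n'$ equals one, this says that $\hat w=j\hat w''$ for a nonzero integer $j$. Consequently $n''-|n''|e_{\iota''}=j(n'-|n'|e_\iota)$. The left side has exactly one negative entry, and $n'$ has at least $\ell\ge2$ positive entries. Thus $j>0$, $\iota''=\iota$ and $n''=jn'$. The classes differ, so $j\ge2$. Then $\supp n''\supseteq J$ and $\|\hat w''\|<\|\hat w\|$, which contradicts the choice in Step 2.
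\end{proof}

\subsection{Proof of Proposition~\ref{prop:structure}}

\textbf{Step 1: different frequencies have different magnitudes.} Consider sums $E=\sum_jc_je^{\psi_j}\not\equiv0$ on $I^F$ of bounded complexity, where $c_j,\psi_j$ are rational without real poles. Say that $E$ has frequency $\omega$ at scale $A\to\infty$ if, uniformly on $I^F$,
\[
\partial_i\psi_j=A\big(\partial_i[\omega_i(x(t_i,\xi_i))]+o(1)\big)\qquad\text{for all }j\text{ and all }i\in F .
\]
Say that $E$ is slow if all $\partial_i\psi_j$ are bounded. Apply Lemma~\ref{lem:exp} on almost every line in direction $i$. In the first case it gives $A^{-1}\partial_i\log|E|\to\partial_i[\omega_i(x(t_i,\xi_i))]$ in measure. In the second case, $\partial_i\log|E|$ is bounded in measure.

Let $E$ have frequency $\omega$ at scale $A_\cG$, and let $\tilde E$ be another such sum. Suppose that either
\begin{enumerate}
\item[(a)] $\tilde E$ has a different frequency at the same scale, or
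\item[(b)] $\omega\ne0$, and $\tilde E$ is slow or has a frequency at a smaller scale.
\end{enumerate}
Distinct frequencies differ at some $i\in F$, because their coordinates sum to zero. Since $\xi_i$ is generic, the function $\varphi=\log|E/\tilde E|$ satisfies $|\partial_i\varphi|\to\infty$ in measure for some $i\in F$. On almost every line in direction $i$, either $\varphi$ is constant or it takes each value $u$ at most $C$ times, by Lemma~\ref{lem:exp} applied to $E\pm e^u\tilde E$. Now \eqref{eq:area} and Fubini's theorem give
\begin{equation}\label{eq:separate}
\big|\log|E/\tilde E|\big|\to\infty\quad\text{in measure.}
\end{equation}

\textbf{Step 2: choice of the subsequence.} For every assignment $\iota$ of indices to the fast heads, write
\[
f=B+\sum_\cG R_\cG,\qquad B=\fs+\sum_{h\ \mathrm{fast}}v_{h\iota(h)} .
\]
The sums $Q_0B$ and $1$ are slow. Each $P_{\cG,\omega}$ has frequency $\omega$ at scale $A_\cG$, and each $\rho_{hi}$ has a nonzero frequency. Over all assignments, these are finitely many sequences of functions. Pass to a subsequence on which each is identically zero for all $\nu$ or for no $\nu$. Pass to a further subsequence on which all applicable instances of \eqref{eq:separate} hold almost everywhere.

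\textbf{Step 3: conclusion at a point.} Fix $t$ where these limits hold. It suffices to show that every subsequence has a further subsequence on which the claims hold. We may thus assume that each ratio in \eqref{eq:separate} tends to $0$ or to $\infty$ in absolute value. Each fast head then has a fixed leader, and all its $\rho_{hi}$ tend to zero. We use this assignment.

A group in which all $P_{\cG,\omega}$ vanish has all $R_{\cG,\omega}=0$ and can be ignored. Every other group has a dominant frequency $\omega^*$. By Lemma~\ref{lem:sparse}, $R_\cG=(1+o(1))P_{\cG,\omega^*}$ and $\omega^*\ne0$. By case (b), any two nonzero sequences among $|B|$ and the $|R_\cG|$ have a ratio tending to $0$ or $\infty$. One of them dominates the sum, so each $R_\cG$ is $O(|f|)$.

The terms omitted from the $g_h$ are exactly those whose frequency has more than $2\ell$ nonzero coordinates. By Lemma~\ref{lem:sparse}, their sum in group $\cG$ is $o(|R_\cG|)$. This proves the first claim. Comparison with the constant $1$ shows that each $|R_\cG|$ tends to $0$ or $\infty$. If $f$ is bounded, each must tend to $0$, which proves the second claim. \qed

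\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Suppose that the infimum of the error is zero for some $H\le2^{M/40-3}$. By averaging, we may take the positional vectors to be deterministic. Choose a sequence of models with summable errors. By the Borel--Cantelli lemma, almost every instance is classified correctly for all large $\nu$. Put $r=5\ell$. The bound on $H$ gives $M\ge40\ell+40\ge8r+7$.

\textbf{Step 1: labels and intervals.} Reserve $4r+3$ disjoint quadruples. Reserve $K-8r-5$ further \emph{near} tokens with label sum zero, which is possible since $K$ is odd. The remaining $N-K-8r-7$ tokens are \emph{far} and have arbitrary labels. For these labels, fix $x_q$ such that almost every context is eventually classified correctly. We now use the notation of Appendix~\ref{app:setup}.

Choose a generic $\xi^*$ and an interval on which $\hat w_h(x(\cdot,\xi^*))$ is strictly monotone for every fast $h$. Inside it choose three disjoint nondegenerate compact intervals $I_-<I<I_+$. For each fast $h$, the values of this function on one of $I_-,I_+$ exceed its values on $I$ by a positive amount. By continuity and uniform convergence, the same strict comparison holds for $w_h$ when $\nu$ is large and all directions lie in a small neighborhood $U$ of $\xi^*$.

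\textbf{Step 2: few tokens can lead.} For each fast $h$, rank the quadruples by their largest offset $b_{hi}$. Pass to a subsequence on which these rankings are constant, and let $\mathcal L_h$ be the top $3\ell$ quadruples.

Split the quadruples uniformly at random into $r+1$ near ones, $r+1$ far ones, $r$ mobile ones and $r+1$ anchors. The probability that $\mathcal L_h$ contains no near quadruple is at most $(3/4)^{3\ell}<2^{-\ell}$, and the same holds for far quadruples. Since $2H<2^\ell$, there is a split for which every $\mathcal L_h$ contains both kinds. Fix such a split.

The mobile and anchor tokens form the free set $F$. Give every token a generic direction in $U$. Fix the $t$-coordinates of all near tokens in $I_-$ and of all far tokens in $I_+$. By Fubini's theorem, we can make these choices so that almost every $t\in I^F$ is eventually classified correctly. There are $K-1-4r$ near tokens, and their labels sum to zero.

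Let $i$ be a free token outside the quadruples of $\mathcal L_h$. On the side favored by $\hat w_h$, some fixed token $j$ has $b_{hj}\ge b_{hi}$ and $w_h(x_j)>w_h(x_i)$. So $i$ is not the leader of $h$. Whenever $h$ has a leader, it is thus the highest-scoring index among $0$ and the free tokens of $\mathcal L_h$.

\textbf{Step 3: the fast heads do not correlate with parity.} Pass to the subsequence of Proposition~\ref{prop:structure}. Choose disjoint open intervals
\[
I^{\mathrm{in}}<I_0<\dots<I_r<I^{\mathrm{out}}
\]
inside $I$. Let $a$ collect the coordinates of the anchor tokens, with those of anchor $j$ ranging over $I_j$. Let $\mu$ assign to each mobile token one position in $I^{\mathrm{in}}$ and one in $I^{\mathrm{out}}$. For $z\in\{0,1\}^r$, define $t(z)\in I^F$ by putting mobile quadruple $j$ at its inner positions if $z_j=1$, and at its outer positions otherwise.

Fix $\mu$ so that, for almost every $a$, all points $t(z)$ satisfy Proposition~\ref{prop:structure} and are eventually classified correctly. For a function $\varphi$ on $I^F$, write
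\[
\Lambda\varphi(a)=\sum_z(-1)^{r-|z|}\varphi(t(z)).
\]
For these $a$ and large $\nu$, $g_h(t(z))$ is an absolutely convergent sum of terms
\[
\mathbf 1\{\iota(h)=\iota\}\,v_{h\iota}\qquad\text{and}\qquad\mathbf 1\{\iota(h)=\iota\}\,\theta_n\ip{n}{u_h}\rho_h^n\quad(|\supp n|<2\ell).
\]
By Step 2, each term depends only on the quadruples in $\mathcal L_h$ and the tokens in $\supp n$. It therefore depends on fewer than $5\ell=r$ bits of $z$, and its alternating sum vanishes. Hence $\Lambda g_h=0$.

For $\sigma\in\{\pm1\}$, let $\Omega_\sigma$ be the open set of $a$ with distinct coordinates such that, for every $j$, the nearest token of anchor $j$ has label $\sigma(-1)^j$. On $\Omega_\sigma$, Lemma~\ref{lem:parity} gives $Y=\sigma(-1)^{r-|z|}$. So eventually $\sigma\Lambda f=\sum_z|f(t(z))|>0$. By Proposition~\ref{prop:structure}, for almost every $a\in\Omega_\sigma$ and all large $\nu$,
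\begin{equation}\label{eq:slowsign}
\sigma\,\Lambda\fs(a)=(1+o(1))\sum_z|f(t(z))|>0 .
\end{equation}

\textbf{Step 4: the slow heads cannot have this sign.} The function
\[
G_\nu(a)=\Lambda\fs(a)\prod_zQ_0(t(z))
\]
has the sign of $\Lambda\fs$. It has the form required in Lemma~\ref{lem:analytic}, and it is not identically zero for large $\nu$ by \eqref{eq:slowsign}. Apply that lemma with one block for each anchor. We obtain a point $a^*$, at which the four coordinates of each anchor agree, and a nonzero analytic limit $G$ near $a^*$. By \eqref{eq:slowsign} and continuity, $\sigma G\ge0$ on $\Omega_\sigma$ near $a^*$.

Let $G^{(k)}$ be the lowest nonzero homogeneous part of the Taylor series of $G$ at $a^*$, with degree $k$. Consider two nonempty open cones of displacements from $a^*$. In the cone $\mathcal C$, the labels of each anchor $j$, read by increasing distance, are $(-1)^j(+,+,-,-)$. In the cone $\mathcal C'$ they are $(-1)^j(+,-,-,+)$. Negating a displacement reverses the order within each anchor. Therefore
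\[
G^{(k)}\ge0\ \text{ on }\mathcal C,\ \mathcal C'\text{ and }-\mathcal C',\qquad G^{(k)}\le0\ \text{ on }-\mathcal C .
\]
A nonzero polynomial does not vanish on an open set. The signs on $\pm\mathcal C$ thus force $k$ to be odd, and the signs on $\pm\mathcal C'$ force $k$ to be even. This contradiction proves that the infimum of the error is positive. The last assertion of the theorem follows because $\mathbb P(\cX_\gamma)\to1$. \qed

\section{Proof of Theorem~\ref{thm:vote}}\label{app:vote}

\textbf{Upper bound.} For each $S\subset[N]$ with $|S|<K$, use a head with values $y_i$. Give it scores $L\ip{x_i}{x_q}$ outside $S$, and scores at most $-2L$ on $S$ and on the query token. As $L\to\infty$, it converges boundedly and almost surely to the label of the nearest point outside $S$.

Multiply the heads with $|S|=j$ by $\lambda_j$. In the limit, the coefficient of $y_{\pi(k)}$ is zero for $k>K$, and for $k\le K$ it is $\sum_{j=k-1}^{K-1}\binom{N-k}{j-k+1}\lambda_j$. This system is triangular with unit diagonal, so we can make all $K$ coefficients equal to one.

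\textbf{Lower bound.} Take models with $H$ heads, deterministic positional vectors and summable losses. Fix labels with $y_1=1$ and $y_2=-1$. Use Appendix~\ref{app:setup} with $F=[N]$ and $I=[1,2]$. Choose $x_q$ and generic directions so that $f$ converges to the vote for almost every $t$. Pass to the subsequence of Proposition~\ref{prop:structure}.

\textbf{Step 1: near the diagonal, leaders depend only on the order.} For $h\in\cG$, we may assume that $(b_{hi}-b_{hj})/A_\cG\to\beta_{hij}\in[-\infty,\infty]$ for all $i,j\in\bar F$. Put $\varphi_{hi}(\tau)=\hat w_h(x(\tau,\xi_i))$ for $i\in[N]$, and $\varphi_{h0}=0$. Choose an interior point $\tau^*$ of $I$ at which all $\varphi_{hi}'$ with $i\in[N]$ are nonzero. Require also that $\varphi_{hi}-\varphi_{hj}+\beta_{hij}$ vanishes at $\tau^*$ only if it vanishes identically. These conditions exclude finitely many points.

Let $S_h$ be the set of indices whose scores at $(\tau^*,\dots,\tau^*)$ are within $o(A_\cG)$ of the maximum. Near this point, every other index eventually has a lower score than those in $S_h$. If $0\in S_h$, then $S_h=\{0\}$, since $\varphi_{hi}$ is nonconstant for $i\in[N]$. Otherwise, for $i,j\in S_h$,
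\[
(s_{hi}-s_{hj})/A_\cG\to\varphi_{hj}(t_i)-\varphi_{hj}(t_j).
\]
So there is an open interval $I'\ni\tau^*$ with the following property. At points of $(I')^N$ with distinct coordinates, the eventual leader of $h$ is always the nearest member of $S_h$, or always the farthest. It depends only on the order $\pi$, and we denote it by $\iota_\pi(h)$.

\textbf{Step 2: removing the slow heads.} Let $\mathrm{vote}(\pi)$ be the vote under the order $\pi$. On all of $(I')^N$ define
\[
G_\pi=Q_0\Big(\fs+\sum_{h\ \mathrm{fast}}v_{h\iota_\pi(h)}-\mathrm{vote}(\pi)\Big).
\]
By Proposition~\ref{prop:structure}, $G_\pi\to0$ almost everywhere on the region with order $\pi$. Either $G_\pi\equiv0$ along a subsequence, or Lemma~\ref{lem:analytic} applies with a single block. In the latter case $G_\pi/a_\nu$ has a nonzero analytic limit near a diagonal point. The region with order $\pi$ has positive measure near that point, so $a_\nu\to0$.

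In both cases, $G_\pi\to0$ uniformly near some diagonal point along a subsequence. Repeat this for each $\pi$, shrinking the interval each time. We get one point at which all $G_\pi$ tend to zero. Evaluating there shows that $\mathrm{vote}(\cdot)$ is a limit of linear combinations of the constant function and the functions $\pi\mapsto\mathbf 1\{\iota_\pi(h)=i\}$. A finite-dimensional span is closed, so
\begin{equation}\label{eq:votespan}
\mathrm{vote}(\pi)=c+\sum_{h,i}c_{hi}\mathbf 1\{\iota_\pi(h)=i\}.
\end{equation}

\textbf{Step 3: counting monomials.} Take an order in which token $2$ immediately follows token $1$. For $j\ge3$, let $z_j=1$ if token $j$ is farther than both, and $z_j=0$ otherwise. Subtract from \eqref{eq:votespan} the same identity with tokens $1$ and $2$ exchanged. The left side becomes $2$ if exactly $K-1$ of the $z_j$ vanish, and $0$ otherwise. Head $h$ contributes a constant multiple of
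\[
\prod_{j\in S_h\setminus\{1,2\}}z_j\quad\text{(nearest type)}\qquad\text{or}\qquad\prod_{j\in S_h\setminus\{1,2\}}(1-z_j)\quad\text{(farthest type)},
\]
and contributes nothing unless $1,2\in S_h$.

Suppose that $H\binom{2K-1}{K}<\binom{N-2}{K}$. A product that omits at most $2K-1$ variables avoids at most $\binom{2K-1}K$ sets of $K$ variables. So some set of $K$ variables meets every such product. Set these variables to one. Each product of farthest type now vanishes or has degree at most $N-2-2K$.

The left side now equals $2$ when exactly $N-1-2K$ of the remaining $N-K-2$ variables equal one, and $0$ otherwise. Its multilinear expansion contains all $\binom{N-K-2}{K-1}$ monomials of degree $N-1-2K$. Each head of nearest type supplies at most one of them. Hence $H\ge\binom{N-K-2}{K-1}$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We take $\pb_i=e_i$. Positional coordinates beyond the first $N+1$ are \emph{registers}, and they are initially zero. Registers do not appear in keys. A token with point $x$, label $y$ and positional part $e_i$ then receives the score
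\begin{equation}\label{eq:score}
\ip{x}{\alpha}+\beta y+b_i,
\end{equation}
where $\alpha,\beta,b_1,\dots,b_{N+1}$ can be any linear functions of the last token. We call the query token and the generated tokens \emph{state tokens}. Their point is always $x_q$ and their positional part is always $e_{N+1}$. We use $b_{N+1}$ to cancel $\ip{x_q}{\alpha}$ in their scores.

In each construction we choose $\Psi$, fix $L$ by Lemma~\ref{lem:poly}, and approximate $\Psi(\zeta^+)-\Psi(\zeta^-)$ uniformly to arbitrary accuracy. This suffices by that lemma. Note that $\zeta^\pm$ ranges over a compact set.

\subsection{One step}

\begin{lemma}\label{lem:heads}
Let $\Sigma=\sum_{i\le N}e^{s_i}$ be bounded, where the $s_i$ are context scores that a head can realize. For every polynomial $\varphi$ of degree at most $K$ with $\varphi(0)=0$, a sum of $K$ heads approximates $\varphi(\Sigma)$ uniformly to any accuracy.
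\end{lemma}

\begin{proof}
Head $j\in[K]$ gives the context tokens scores $s_i+\log(j\eta)$ and value $1$. It gives the query token score $0$ and value $0$. Its output is
\[
\frac{j\eta\Sigma}{1+j\eta\Sigma}=\sum_{k=1}^K(-1)^{k-1}(j\eta\Sigma)^k+O(\eta^{K+1}).
\]
The matrix $(j^k)_{j,k\in[K]}$ is invertible. So a linear combination with coefficients $O(\eta^{-K})$ equals $\varphi(\Sigma)+O(\eta)$.
\end{proof}

The following decomposition is due to \citet{Pratt}. We include a proof because we need linear forms with positive coefficients. The polynomial $\kappa(\tau_1,\dots,\tau_K)=\prod_{a<b}(\tau_a-\tau_b)^2$ is symmetric and has degree $2K-2$ in each variable. Symmetric polynomials of at most this degree in each variable form a space of dimension $\binom{3K-2}K$.

This space is spanned by the products $q(\tau_1)\cdots q(\tau_K)$, where $q$ has degree at most $2K-2$ and is positive on $[0,1]$. Indeed, a linear functional that vanishes on these products is a polynomial in the coefficients of $q$ that vanishes on an open set, so the functional is zero by polarization. Expanding $\kappa$ in a basis of such products gives
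\[
\Psi(\zeta):=\sum_{i_1,\dots,i_K}\kappa\Big(\frac{i_1}N,\dots,\frac{i_K}N\Big)\zeta_{i_1}\cdots\zeta_{i_K}
=\sum_{j=1}^{\binom{3K-2}K}\lambda_j\Big(\sum_{i=1}^Nq_j(i/N)\,\zeta_i\Big)^K .
\]
Since $\kappa$ vanishes on repeated indices and is positive otherwise, $\Psi$ has the form in Lemma~\ref{lem:poly}. Apply Lemma~\ref{lem:heads} to each $j$ and each of $\zeta^\pm$. This proves part 1.

\subsection{Two steps}

Take $\Psi=\mathsf e_K$. Since $\prod_i(1+\tau\zeta_i)=\exp\sum_i\log(1+\tau\zeta_i)$, the number $\mathsf e_K(\zeta)$ is the coefficient of $\tau^K$ in $\exp\sum_{k\le K}(-1)^{k-1}\mathsf p_k(\zeta)\tau^k/k$. Finite differences give, uniformly on compact sets,
\begin{equation}\label{eq:newton}
\mathsf e_K(\zeta)=\lim_{\delta\to0}\sum_{j=0}^Kc_j\exp\Big(\sum_{k=1}^K\frac{(-1)^{k-1}(j\delta)^k}{k}\,\mathsf p_k(\zeta)\Big),
\qquad c_j=\frac{(-1)^{K-j}\binom Kj}{K!\,\delta^K}.
\end{equation}
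The terms with $j=0$ cancel in $\mathsf e_K(\zeta^+)-\mathsf e_K(\zeta^-)$. Fix a small $\delta$.

In this construction, state tokens have score $0$ and value $0$. For each pair $(k,\pm)$ with $k\in[K]$, use a head with scores $k\log\zeta_i^\pm+\log\eta$. Each context token writes $1/\eta$ to a register $m_k^\pm$. After the first step, $m_k^\pm=\mathsf p_k(\zeta^\pm)+O(\eta)$.

For the last head, name $2K\le N$ context tokens by the pairs $(j,\pm)$ with $j\in[K]$. Token $(j,\pm)$ has score
\[
\log\eta+\sum_{k=1}^K(-1)^{k-1}(j\delta)^km_k^\pm/k
\]
and writes $\pm2c_j/\eta$ to the label coordinate. The other context tokens have score $\log\eta$ and value $0$. At the first step the registers are zero, so the two signs cancel exactly. At the second step the softmax denominator is $2+O(\eta)$. As $\eta\to0$, $f_2$ therefore converges uniformly to the difference of the sums in \eqref{eq:newton} for $\zeta^+$ and $\zeta^-$. This proves part 2.

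\subsection{Four steps with one head}

\begin{lemma}\label{lem:simulate}
Let $U_3,U_4\subseteq[N]$ be disjoint. Given $a_i^\pm\in\RR_{\ge0}^N$ for $i\in U_3$, and $\lambda_i\in\RR^{U_3}$ and $o_i\in\RR$ for $i\in U_4$, define
\[
g_i=\exp\big(-\ip{a_i^+}{\zeta^+}-\ip{a_i^-}{\zeta^-}\big)\quad(i\in U_3),\qquad
\Gamma=\sum_{i\in U_4}o_i\exp\ip{\lambda_i}{g}.
\]
With a single head, $f_4$ approximates $\Gamma$ uniformly to any accuracy.
\end{lemma}

\begin{proof}
We use registers $u^{(1)},u^{(2)},u^{(3)}\in\RR^{d+1}$ as a clock and registers $m,m'\in\RR^N$ as memory. Let $u^{(0)}$ consist of a token's point and its $(N+1)$-st positional coordinate. On state tokens, $u^{(0)}=u:=(x_q,1)$. All estimates below are uniform in the instance as $\eta\to0$.

\textbf{Values.} The value matrix sends $u^{(j-1)}$ to $u^{(j)}$ for $j=1,2,3$. It sends the first $N$ positional coordinates to $m$, and it sends $m$ to $m'$. It also lets each token $i\in U_4$ write $o_i/\eta$ to the label coordinate. Thus $m_i$ is the total attention paid to token $i$ so far, and $m,m'\ge0$.

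\textbf{Clock.} Suppose for a moment that attention is uniform on the state tokens and zero on the context. Before step $t$ we would have $u^{(j)}=c_{t,j}u$, where $c_{t,0}=1$ and, for $j\ge1$,
\[
c_{1,j}=0,\qquad c_{t+1,j}=c_{t,j}+\frac1t\sum_{s\le t}c_{s,j-1}.
\]
Here $c_{t,j}=0$ for $j\ge t$, and $c_{t,t-1}>0$. The $4\times4$ matrix $(c_{t,j})$ is therefore invertible. So there are linear functions $(X_s,\chi_s)$ of $u^{(0)},\dots,u^{(3)}$, for $s\in[4]$, whose ideal value before step $t$ is $\mathbf 1\{s=t\}(x_q,1)$.

\textbf{Scores.} Put $U_1=U_2=[N]$. Let $k_{s,i}=5-s$ if $i\in U_s$, and $k_{s,i}=5$ otherwise. In \eqref{eq:score} take
\begin{gather*}
\alpha=L(X_1+X_2),\qquad\beta=\chi_1-\chi_2,\qquad b_{N+1}=-L(\chi_1+\chi_2),\\
b_i=\sum_{s=1}^4\chi_s\log(s\,\eta^{k_{s,i}})+\varrho_i\qquad(i\le N),
\end{gather*}
where
\[
\varrho_i=\begin{cases}
-2\eta^{-4}\ip{a_i^+}{m'}-\eta^{-3}\ip{a_i^-}{m},&i\in U_3,\\
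\eta^{-2}\ip{\lambda_i}{m|_{U_3}},&i\in U_4,\\
0,&\text{otherwise.}
\end{cases}
\]

\textbf{Rollout.} Assume that before step $t$ the clock is within $O(\eta)$ of its ideal value, the state tokens have labels $O(\eta)$, and all $\varrho_i$ are bounded above. Then each state token receives attention $1/t+O(\eta)$. Since $\eta\log\eta\to0$, context token $i$ receives attention $(1+o(1))\eta^{k_{t,i}}e^{\varrho_i}$, multiplied by $\zeta_i^+$ if $t=1$ and by $\zeta_i^-$ if $t=2$. For $t\le3$, the assumptions on the clock and labels are thus preserved. It remains to follow the memory, which also verifies the assumption on $\varrho_i$.
\begin{enumerate}
\item At step 1, all $\varrho_i=0$. Afterwards $m=\eta^4(\zeta^++o(1))$ and $m'=0$.
\item At step 2, all $\varrho_i=O(\eta)$. Afterwards $m=\eta^3(\zeta^-+o(1))$ and $m'=\eta^4(\zeta^+/2+o(1))$.
\item At step 3, $\varrho_i=\log g_i+o(1)$ on $U_3$ and $\varrho_i=O(\eta)$ on $U_4$. Afterwards $m|_{U_3}=\eta^2(g+o(1))$.
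\item At step 4, $\varrho_i\le0$ on $U_3$ and $\varrho_i=\ip{\lambda_i}{g}+o(1)$ on $U_4$. The label coordinate becomes $\Gamma+o(1)$.\qedhere
\end{enumerate}
\end{proof}

We now choose $\Psi$ by color-coding. A uniformly random map $[N]\to[K^2]$ is injective on a given $K$-set with probability greater than $1/2$. By a union bound, there are $J=\lceil K\log_2N\rceil$ maps $\phi$ such that every $K$-set is mapped injectively by at least one of them. Define the bucket sums $B_{\phi,b}=\sum_{\phi(i)=b}\zeta_i$, and put
\[
\Psi(\zeta)=\sum_\phi\mathsf e_K(B_{\phi,1},\dots,B_{\phi,K^2}).
\]
This has the form in Lemma~\ref{lem:poly}, with $\kappa_S$ equal to the number of maps that are injective on $S$.

Approximate each $\mathsf e_K$ by \eqref{eq:newton}. Then replace each power sum $\sum_bB_{\phi,b}^k$ by
\[
\sum_b\big((1-e^{-\delta'B_{\phi,b}})/\delta'\big)^k
\]
with $\delta'>0$ small. This expression is an affine combination of the functions $e^{-j\delta'B_{\phi,b}}$ with $j\in[K]$. Constant terms in an exponent can be absorbed into the outer coefficients.

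It follows that $\Psi(\zeta^+)-\Psi(\zeta^-)$ is a uniform limit of functions $\Gamma$ as in Lemma~\ref{lem:simulate}, with $|U_3|=2JK^3$ and $|U_4|=2JK$. Since $K\ge3$,
\[
|U_3|+|U_4|\le2\cdot\tfrac43K\log_2N\cdot\tfrac{10}9K^3\le3K^4\log_2N\le N .
\]
Lemma~\ref{lem:simulate} now proves part 3. \qed

\section{Proof of Proposition~\ref{prop:general}}\label{app:general}

\textbf{Part 1.} Use Lemma~\ref{lem:parity} with $r=\lfloor(M-3)/4\rfloor$, and let the nearest token of anchor $j$ have label $(-1)^j$. Counting both positions of each mobile token, we need $N+4r\le N+K$ positions. Place them at distances $\gamma,2\gamma,\dots$ from the query. All $2^r$ resulting instances lie in $\cX_\gamma$ and have $Y=(-1)^{r-|z|}$.

A softmax average equals the expected value of the highest-scoring token after independent standard Gumbel noise is added to the scores. Fix the noise for one head. Each mobile quadruple has a best token in each of its two placements, and the fixed tokens have one best token. Scan these candidates by decreasing score, and stop at the first whose placement is present in the instance.

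This scan is a decision tree on $z$ in which every internal node has a leaf child. It has at most two leaves at depth $r$. Every shallower leaf contributes zero to the alternating sum over $z$. The alternating sum of the head is therefore at most $2B$ in absolute value, also after averaging over the noise. Hence $2^r\le\sum_zYf_1\le2HB$.

\textbf{Part 2.} With $c_j$ as in \eqref{eq:newton}, finite differences of $\tau\mapsto\prod_i(1+\tau\zeta_i)$ give
\[
\mathsf e_K(\zeta)=\lim_{\delta\downarrow0}\sum_{j=1}^Kc_j\,(e^{\Sigma_j}-1),\qquad\Sigma_j=\sum_i\log(1+j\delta\zeta_i).
\]
Since $\Sigma_j=O(\delta)$, we may replace $e^{\Sigma_j}-1$ by its Taylor polynomial of degree $K$. General heads can realize the scores $\log\log(1+j\delta\zeta_i^\pm)$. Lemma~\ref{lem:heads} then uses $K$ heads for each $j$ and each sign, which makes $2K^2$ in total. Lemma~\ref{lem:poly} completes the proof. \qed

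\end{document}
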